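\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Condition}{Condition}[section]
\newtheorem{Remark}{Remark}[section]
\def\C{\mathbb{C}}\def\E{\mathbb{E}}\def\N{\mathbb{N}}\def\P{\mathbb{P}}
\def\R{\mathbb{R}}\def\V{\mathbb{V}}\def\Z{\mathbb{Z}}
\def\Ac{\mathcal{A}}\def\Ec{\mathcal{E}}\def\Lc{\mathcal{L}}
\def\Nc{\mathcal{N}}\def\Pc{\mathcal{P}}
\def\eps{\varepsilon}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ebd}{\boldsymbol{e}}

\begin{document}
\title[Sharp moderate deviations for stationary JSQ($d$)]{Sharp Moderate Deviations for Stationary Join-the-Shortest-Queue-$d$ Systems, Uniformly in Heavy Traffic}
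\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Join-the-Shortest-Queue-$d$ system with fixed $d\ge2$, Poisson arrivals, $n$ exponential servers and unlimited buffers is studied in steady state. The load $\lambda<1$ is bounded away from zero, and the spare capacity $m=n(1-\lambda)$ is only assumed to exceed a constant. The Laplace transform of the occupancy vector is shown to have no zeros in a complex $l^\infty$-ball of radius proportional to $m$. Its logarithm is expanded to all orders in $1/m$, with factorial remainder bounds that are uniform in $n$ and $\lambda$. For bounded linear statistics with non-degenerate variance, such as the mean queue length, this gives a Cram\'er-type formula for tail probabilities whose relative error vanishes up to $o(\sqrt m)$ standard deviations. For the mean queue length, the moderate deviation principle fails beyond the order $\sqrt m$. As a case study, the rate function of the mean queue length is computed near zero as $\lambda\to1$, and is found to be asymptotically log-periodic in $1-\lambda$.
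\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Fix an integer $d\ge2$. A dispatcher receives a Poisson stream of tasks of rate $n\lambda$ and feeds $n$ single-server queues, which have unlimited waiting room and independent unit-rate exponential service times. For each task the dispatcher samples $d$ distinct queues uniformly and sends the task to a shortest one, breaking ties uniformly. This is the JSQ($d$) system, also called the supermarket model. We take $\lambda<1$ and study the system in steady state.

Let $Q^n_k$ be the fraction of queues holding at least $k$ tasks. For fixed $\lambda$ it converges to $Q^*_k=\lambda^{(d^k-1)/(d-1)}$ as $n\to\infty$ \cite{Mitz,VDK}. Wang and Wu \cite{WW} proved a moderate deviation principle (MDP) for the occupancy process. Their theorem gives the leading order of the logarithm of a probability, on a bounded time interval and at a fixed load. To dimension a system one needs the probability itself, in steady state, and at loads close to one. We obtain it in this paper.

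The governing parameter is the spare capacity $m=n(1-\lambda)$. Suppose that $\lambda$ is bounded away from zero and that $m$ exceeds a constant. Let $h$ be a bounded real sequence, and write $\langle h,Q^n-Q^*\rangle=\sum_{k\ge1}h_k(Q^n_k-Q^*_k)$. The variance of this statistic is approximately $\sigma^2(h)/m$. If $\sigma(h)$ is bounded away from zero, we show that for $y$ between $0$ and a small constant,
\begin{equation}\label{eq:intro}
\P\big(\langle h,Q^n-Q^*\rangle\ge y\big)=\bar\Phi(x)\,e^{x^2/2-mI_h(y)}\Big(1+O\Big(\frac{1+x}{\sqrt m}\Big)\Big),\qquad x=\frac{\sqrt m\,y}{\sigma(h)}
\end{equation}
(see Theorem \ref{thm:tail}). Here $\bar\Phi$ is the standard normal tail, $I_h$ is an analytic function that does not depend on $n$, and the error is uniform in $n$, $\lambda$ and $y$. The range and the error term are those of Cram\'er's theorem for a sum of $m$ independent variables \cite{Petrov}. The mean queue length, given by $h=\one=(1,1,\dots)$, satisfies the variance condition uniformly in the load. For this statistic the MDP fails when $x/\sqrt m\to\infty$ (see Corollary \ref{cor:MDP}).

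We deduce \eqref{eq:intro} from an expansion of the complex Laplace transform of $Q^n$, which is accurate up to $O(e^{-cm})$ after optimal truncation (see Theorem \ref{thm:main}). In a case study, we then find the explicit form of $I_{\one}$ near zero as $\lambda\to1$ (see Theorem \ref{thm:case}).

For fixed $\lambda$, \cite{Graham} proves a central limit theorem in equilibrium, and \cite{LM06,LM07} prove concentration and chaos estimates. The papers \cite{Gast,GVH,GBT} give the first terms of the $1/n$ expansion of expectations in mean-field models. Large deviation principles on bounded time intervals are obtained in \cite{BFW} for JSQ and in \cite{BW} for a growing number of choices. In heavy traffic, with $d=2$ and $1-\lambda$ of order $n^{-\alpha}$, \cite{Ying} bounds the steady-state mean-field error for $\alpha<1/5$. For a finite-buffer version, \cite{HLY} identifies the leading term of the mean square error for $\alpha<1/18$. At the critical load $m=1$, Kalimulina \cite{Kal} shows that the mean queue length is a slow variable and finds its non-Gaussian limit law. These works do not estimate stationary tail probabilities with vanishing relative error, even for fixed $\lambda$.

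The main difficulty is that, at complex arguments, the Laplace transform is exponentially smaller than the expectation of the modulus of its integrand. All errors must therefore be exponentially small in $m$. We integrate test functions against product measures, which turns the generator into a differential operator with polynomial coefficients. We solve the associated Hamilton--Jacobi equation exactly modulo terms of degree greater than $N\asymp m$, and we show that the stationary law gives exponentially small weight to terms of degree near $N$. The estimates are uniform in $\lambda$ for the following reason. The linearized dynamics has one slow mode, of rate of order $1-\lambda$, and the nonlinearity feeds this mode only at the same order.

Several ingredients have antecedents. The product transform is a fixed-population analogue of the Poisson representation \cite{GC}. Testing a law against solutions of a backward equation underlies Stein's method \cite{Ying,Gast} and the duality method of \cite{BDJ}. The measures $g_k$ below are the correlation errors of \cite{PP}, and mean-field cumulants of each fixed order are estimated in \cite{Due}. The passage from a zero-free disc to tail estimates is classical; see \cite{DJS}.

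Section \ref{sec:model} fixes notation and proves a law of large numbers with exponential bounds. Section \ref{sec:results} states the main results and derives the tail estimates. Section \ref{sec:proof} proves Theorem \ref{thm:main}. Section \ref{sec:case} identifies the variance and the heavy-traffic rate function. A sampling estimate is proved in Appendix \ref{sec:app}.

\section{Model setup and law of large numbers}\label{sec:model}

Let $\N=\{0,1,\dots\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. Fix $\underline\lambda\in(0,1)$. Throughout,
\[
\lambda\in[\underline\lambda,1),\qquad \eps:=1-\lambda,\qquad m:=n\eps .
\]
The letters $c,C$ denote positive constants that depend only on $d$ and $\underline\lambda$, and on any parameter shown as a subscript. They may change from line to line. We write $a\asymp b$ for $ca\le b\le Ca$. We always assume $m\ge m_0$, where $m_0=m_0(d,\underline\lambda)$ is sufficiently large.

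The queue length vector is an ergodic Markov chain on $\N^n$, with generator $\Lc$. Let $X=(X_1,\dots,X_n)$ have its stationary law, which is exchangeable. Since the total jump rate is bounded,
\begin{equation}\label{eq:stat}
\E\,\Lc F(X)=0\qquad\text{whenever }\E|F(X)|<\infty .
\end{equation}
Set $\mu^n:=\frac1n\sum_i\delta_{X_i}$, $Q^n_k:=\mu^n([k,\infty))$ and $Y^n_k:=\sum_{j\ge k}Q^n_j$. Thus $Y^n_1$ is the mean queue length. Let $\mu^*$ be the law on $\N$ with tails $Q^*_k=Q^*_k(\lambda)$, and let $Y^*_k=Y^*_k(\lambda):=\sum_{j\ge k}Q^*_j$. Note that $Q^*_k=\lambda(Q^*_{k-1})^d$. The typical queue length is
\[
k_*:=\min\{k\ge1:\eps d^k\ge1\},\qquad\text{so that}\quad 1\le\eps d^{k_*}<d .
\]
Put $a_k:=\lambda d(Q^*_k)^{d-1}=d\lambda^{d^k}$. From $e^{-C\eps}\le\lambda\le e^{-\eps}$ we get
\begin{equation}\label{eq:basic}
\mu^*(k)\le Cd^{-|k-k_*|},\qquad \mu^*(k_*)\ge c,\qquad d\,e^{-Cd^{k-k_*}}\le a_k\le d\,e^{-d^{k-k_*}} .
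\end{equation}

Sequences are indexed by $k\ge1$, the unit vectors are $\ebd_k$, and $\langle h,v\rangle:=\sum_{k\ge1}h_kv_k$. The mean-field drift is $b_k(q)=\lambda(q_{k-1}^d-q_k^d)-(q_k-q_{k+1})$, with $q_0=1$. Expanding at $Q^*$ gives
\begin{equation}\label{eq:drift}
b(Q^*+v)=Av+\sum_{j=2}^dB_j(v,\dots,v),
\end{equation}
where $(Av)_k=a_{k-1}v_{k-1}-(a_k+1)v_k+v_{k+1}$ with $v_0=0$, and
\[
B_j(v^1,\dots,v^j)=\lambda\binom dj\sum_{k\ge1}(Q^*_k)^{d-j}\,v^1_k\cdots v^j_k\,(\ebd_{k+1}-\ebd_k).
\]
The transpose $G$ of $A$ generates a birth and death chain killed at $0$:
\[
(Gh)_k=a_k(h_{k+1}-h_k)-(h_k-h_{k-1}),\qquad h_0=0 .
\]

\begin{Proposition}[LLN]\label{prop:LLN}
Let $\Delta^n:=\int|x-k_*|\,\mu^n(dx)$.
\begin{itemize}
\item[(a)] $\E e^{\theta(Y^n_k-Y^*_k)}\le Ce^{C\theta^2/m}$ for all $k\ge1$ and real $|\theta|\le m/2$.
\item[(b)] $\E e^{\theta\Delta^n}\le Ce^{C\theta}$ for $0\le\theta\le m/8$.
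\item[(c)] $\P(\|\mu^n-\mu^*\|_{l^1}>\rho)\le C_\rho e^{-c_\rho m}$ for every $\rho>0$.
\end{itemize}
\end{Proposition}

\begin{proof}
(a) By Jensen's inequality we may assume that $|\theta|$ exceeds a large constant. Put $s=\theta/n$, $F_k=\E e^{\theta Y^n_k}$ and $q_k=\theta^{-1}\log(F_k/F_{k+1})\ge0$. Then $q_0=1$ and $\log F_k=\theta\sum_{j\ge k}q_j$. Let $\E_k$ denote expectation under the density $e^{\theta Y^n_k}/F_k$. The variable $nY^n_k$ increases by one at rate $n\lambda r_n(Q^n_{k-1})$, where $r_n(u)=(nu)_d/(n)_d$, and decreases by one at rate $nQ^n_k$. The definitions, and \eqref{eq:stat} applied to $e^{\theta Y^n_k}$, give
\begin{equation}\label{eq:tilt}
\E_ke^{\theta Q^n_{k-1}}=e^{\theta q_{k-1}},\qquad \E_ke^{-\theta Q^n_k}=e^{-\theta q_k},\qquad \E_kQ^n_k=\lambda e^s\,\E_kr_n(Q^n_{k-1}).
\end{equation}
Also $((u-d/n)^+)^d\le r_n(u)\le u^d$ for $u\in\{0,\frac1n,\dots,1\}$.

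Let $\theta>0$ and $\lambda'=\lambda e^s$. To ensure integrability, we first cap the total number of tasks by discarding arrivals. The last identity in \eqref{eq:tilt} then holds with $\le$, which is all we use. The bound below does not depend on the cap. Hence the capped stationary laws are tight and converge to the law of $X$, and Fatou's lemma removes the cap.

By Jensen's inequality, $q_k\le\E_kQ^n_k\le\lambda'\E_k(Q^n_{k-1})^d$. Suppose $Z\ge0$ and $\E e^{\theta Z}\le e^{\theta u}$. If $\theta u\ge d$, then $(Z/u)^d\le(e^{\theta(Z-u)})^{d/(\theta u)}$, so $\E Z^d\le u^d$ by concavity. If $\theta u\le d$, then $\E Z^d\le d!\,\theta^{-d}(e^{\theta u}-1)\le u/2$, since $\theta$ is large. Let $l$ be the first index with $Q^*_l(\lambda')<d/\theta$. By induction, $q_k\le Q^*_k(\lambda')$ for $k\le l$, and $q_k\le2^{l-k}d/\theta$ for $k\ge l$. Therefore
\begin{equation}\label{eq:Fk}
\log F_k\le\theta Y^*_k(\lambda')+C .
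\end{equation}

Now let $\theta<0$ and $\lambda'=\lambda e^{2s}$. Jensen's inequality gives $q_k\ge\E_kQ^n_k$ and $\E_kQ^n_{k-1}\ge q_{k-1}$. By convexity, $q_k\ge\lambda e^s((q_{k-1}-d/n)^+)^d$. If $q_{k-1}\ge2d^2/|\theta|$, this is at least $\lambda e^s(1-|s|/2)q_{k-1}^d\ge\lambda'q_{k-1}^d$. So $q_k\ge Q^*_k(\lambda')$ up to the first index $l$ with $Q^*_l(\lambda')<2d^2/|\theta|$. Since $Y^*_l(\lambda')\le4d^2/|\theta|$, we again obtain \eqref{eq:Fk}.

In both cases $\lambda'\le e^{-\eps/2}$. Differentiating in $\log\lambda$, we find
\[
|Y^*_k(\lambda')-Y^*_k(\lambda)|\le2|s|\sum_{j\ge1}d^je^{-\eps d^{j-1}/2}\le C|\theta|/m .
\]
Together with \eqref{eq:Fk}, this proves (a).

(b) We have $\Delta^n=2Y^n_{k_*+1}-Y^n_1+k_*$, and the same expression in $Y^*$ is at most $C$ by \eqref{eq:basic}. Apply (a) and the Cauchy--Schwarz inequality.

(c) By \eqref{eq:basic} there is a set $W$ of at most $C_\rho$ levels with $\mu^*(W^c)\le\rho/4$. Then $\|\mu^n-\mu^*\|_{l^1}\le2\sum_{x\in W}|\mu^n(x)-\mu^*(x)|+\rho/2$. Since $\mu^n(x)=Y^n_x-2Y^n_{x+1}+Y^n_{x+2}$ and $Y^n_0=1+Y^n_1$, the claim follows from (a) and Chernoff's bound.
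\end{proof}

\section{Sharp moderate deviations}\label{sec:results}

Let $l^\infty$ be the space of bounded complex sequences. The following theorem is proved in Section \ref{sec:proof}.

\begin{Theorem}[Laplace transform]\label{thm:main}
There are $\delta\in(0,1/2)$ and $m_0,C<\infty$, depending only on $d$ and $\underline\lambda$, with the following property. For each $\lambda\in[\underline\lambda,1)$ there are holomorphic functions $\Lambda_0,\Lambda_1,\dots$ on $\{h\in l^\infty:\|h\|_\infty<\delta\}$, not depending on $n$, with $|\Lambda_j|\le C^{j+1}j!$. Whenever $m=n(1-\lambda)\ge m_0$, the function $h\mapsto\E e^{m\langle h,Q^n-Q^*\rangle}$ is holomorphic and has no zeros in this ball, and for every $p\in\N$,
\begin{equation}\label{eq:main}
\Big|\frac1m\log\E e^{m\langle h,Q^n-Q^*\rangle}-\sum_{j=0}^{p-1}\frac{\Lambda_j(h)}{m^j}\Big|\le\frac{C^{p+1}p!}{m^p}.
\end{equation}
The logarithm is the continuous branch that vanishes at $h=0$.
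\end{Theorem}

Taking $p=\lfloor m/C\rfloor$ makes the right-hand side $O(e^{-cm})$. By Cauchy's estimates, \eqref{eq:main} may be differentiated in $h$. In particular, for $r\ge2$ and $\|h\|_\infty\le1$, the $r$-th cumulant of $\langle h,Q^n\rangle$ has modulus at most $C^rr!\,m^{1-r}$.

Fix $\lambda$ and let $n\to\infty$ in \eqref{eq:main}. We see that $\Lambda_0(0)=0$ and that $\Lambda_0$ is real and convex on real arguments. Proposition \ref{prop:LLN}(a), with $\theta=\pm\sqrt m$, gives $\E|Y^n_k-Y^*_k|\to0$ for each $k$. Hence $\E\|Q^n-Q^*\|_{l^1}\to0$, and $D\Lambda_0(0)=0$. For real $h$ with $\|h\|_\infty\le1$, define
\[
\sigma^2(h):=D^2\Lambda_0(0)[h,h],\qquad I_h(y):=\sup_{-\delta/2\le\theta\le\delta/2}\{\theta y-\Lambda_0(\theta h)\}.
\]
Both depend on $\lambda$ but not on $n$.

\begin{Theorem}[Tail probabilities]\label{thm:tail}
Let $\sigma_0>0$. There is $y_0>0$ such that the following holds for all $\lambda\in[\underline\lambda,1)$ and all real $h$ with $\|h\|_\infty\le1$ and $\sigma(h)\ge\sigma_0$. The function $I_h$ is analytic on $[-y_0,y_0]$, and $I_h(y)=y^2/(2\sigma^2(h))+O(|y|^3)$. For $m\ge m_0$, $0\le y\le y_0$ and $x=\sqrt m\,y/\sigma(h)$,
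\[
\P\big(\langle h,Q^n-Q^*\rangle\ge y\big)=\bar\Phi(x)\,e^{x^2/2-mI_h(y)}\Big(1+O\Big(\frac{1+x}{\sqrt m}\Big)\Big).
\]
The number $y_0$ and the implied constants depend only on $d$, $\underline\lambda$ and $\sigma_0$.
\end{Theorem}

\begin{proof}
Let $T=m\langle h,Q^n-Q^*\rangle$ and $\Lambda(\theta)=\Lambda_0(\theta h)$. By \eqref{eq:main} with $p=1$, we have $\log\E e^{\theta T}=m\Lambda(\theta)+r(\theta)$. Here $\Lambda$ and $r$ are holomorphic and bounded by $C$ on $|\theta|<\delta$, and $r(0)=0$. Since $\Lambda'(0)=0$ and $\Lambda''(0)\ge\sigma_0^2$, the equation $\Lambda'(\theta)=y$ has an analytic solution $\theta=y/\sigma^2(h)+O(y^2)$ for $|y|\le y_0$. By convexity $I_h(y)=\theta y-\Lambda(\theta)$, which gives the assertions about $I_h$.

Let $\P_\theta$ have density proportional to $e^{\theta T}$, and put $W=(T-my)/\sqrt{m\Lambda''(\theta)}$. Taylor expansion at $\theta$ gives
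\[
\log\E_\theta e^{iuW}=-u^2/2+O\big((|u|+|u|^3)/\sqrt m\big),\qquad |u|\le c_{\sigma_0}\sqrt m .
\]
If $c_{\sigma_0}$ is small, it follows that $|\E_\theta e^{iuW}-e^{-u^2/2}|=O(m^{-1/2})(|u|+|u|^3)e^{-u^2/4}$ in this range. By Esseen's smoothing inequality, the distribution function of $W$ under $\P_\theta$ is uniformly within $O(m^{-1/2})$ of the standard normal one. Put $\xi=\theta\sqrt{m\Lambda''(\theta)}=x(1+O(y))$ and $M(\xi)=e^{\xi^2/2}\bar\Phi(\xi)$. Integrating by parts,
\[
\P(T\ge my)=e^{-mI_h(y)+r(\theta)}\,\E_\theta\big[e^{-\xi W};W\ge0\big]=e^{-mI_h(y)+O(y)}\big(M(\xi)+O(m^{-1/2})\big).
\]
On $[0,\infty)$ we have $M(x)\asymp1/(1+x)$ and $|xM'(x)|\le CM(x)$. The last factor is therefore $M(x)\big(1+O(y+(1+x)/\sqrt m)\big)$. Since $y=O(x/\sqrt m)$, the theorem follows.
\end{proof}

Lower tails are obtained by replacing $h$ with $-h$. The next result, proved in Section \ref{sec:case}, shows that the variance condition holds for every $h\ne0$ at a fixed load. It holds uniformly in the load for the mean queue length, and for $Q^n_k$ with $k-k_*$ bounded.

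\begin{Proposition}\label{prop:var}
For real $h$ with $\|h\|_\infty\le1$,
\begin{equation}\label{eq:var}
\sigma^2(h)=2\eps\int_0^\infty\sum_{k\ge1}\mu^*(k)\,(e^{tG}h)_k^2\,dt .
\end{equation}
If $h\ge0$ and $h_k=1$ for some $k\ge1$ with $|k-k_*|\le L$, then $\sigma(h)\ge c_L$.
\end{Proposition}

\begin{Corollary}\label{cor:MDP}
Let $\lambda=\lambda_n\in[\underline\lambda,1)$ satisfy $m\to\infty$. Let $h=h^n$ be real, with $\|h^n\|_\infty\le1$ and $\inf_n\sigma(h^n)>0$. Put $Z^n=\sqrt m\,\langle h,Q^n-Q^*\rangle/\sigma(h)$.
\begin{itemize}
\item[(a)] If $0\le x_n=o(m^{1/6})$, then $\P(Z^n\ge x_n)/\bar\Phi(x_n)\to1$.
\item[(b)] If $a(n)\to0$ and $a(n)\sqrt m\to\infty$, then the MDP holds: for every $u>0$, \[a^2(n)\log\P(\pm a(n)Z^n\ge u)\to-u^2/2.\]
\item[(c)] If $h=\one$ and $0<a(n)=o(m^{-1/2})$, then $a^2(n)\log\P(a(n)Z^n\ge u)\to0$ for every $u>0$.
\end{itemize}
\end{Corollary}

\begin{proof}
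Parts (a) and (b) follow from Theorem \ref{thm:tail}, since $x^2/2-mI_h(y)=O(x^3/\sqrt m)$. For (c), the total number of tasks $nY^n_1$ increases at rate $n\lambda$ and decreases at rate at most $n$. Hence $\P(nY^n_1=j+1)\ge\lambda\P(nY^n_1=j)$ for all $j$. For large $m$ and all $y\ge0$, Theorem \ref{thm:tail} at $y=0$ then gives
\[
\P(Y^n_1-Y^*_1\ge y)\ge\lambda^{ny+1}\,\P(Y^n_1\ge Y^*_1)\ge ce^{-Cmy}.
\]
Take $y=u\sigma(\one)/(a(n)\sqrt m)$.
\end{proof}

\begin{Remark}
These results concern the stationary law at one time, so they do not contain the path-space MDP of \cite{WW}. For a small fixed $y>0$ and large $m$, Theorem \ref{thm:tail} determines the large deviation probability within a constant factor. It makes no assertion for $y>y_0$.
\end{Remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\beta:=d^{3/4}$ and $w(x):=\beta^{|x-k_*|}$. For a complex measure $\tau$ on $\N^j$, put $\|\tau\|_w:=\sum_x|\tau(x)|\prod_iw(x_i)$. By \eqref{eq:basic}, $\|\mu^*\|_w\le C$. Let $\V$ be the space of complex sequences with norm $\|v\|:=\sum_{k\ge1}w(k)|v_k|$. We identify $v$ with the measure $\sum_kv_k(\delta_k-\delta_{k-1})$, so that $\mu^*+v$ has mass one and tails $Q^*+v$. Since $v_k=v([k,\infty))=-v([0,k))$, summing geometric series on each side of $k_*$ gives $\|v\|\asymp\|v\|_w$. Thus $\V$ is the space of measures of mass zero with $\|v\|_w<\infty$. On $\V$, the maps $A$ and $B_j$ have norms at most $C$.

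We first derive the theorem from the following condition, and then verify its two parts. Put $\gamma_1:=\eps$, $\gamma_2:=1$ and
\[
g_k:=\E\bigotimes_{i=1}^k(\delta_{X_i}-\mu^*).
\]

\begin{Condition}\label{con}
\emph{(a)} There are complementary projections $P_1,P_2$ on $\V$, commuting with $A$, such that
\[
\|e^{tA}P_i\|\le Ce^{-c\gamma_it},\qquad\|P_iB_j\|\le C\gamma_i\qquad(i=1,2,\ t\ge0,\ 2\le j\le d).
\]
\emph{(b)} For every $\rho>0$ there is $\alpha_\rho\in(0,1)$, depending only on $d,\underline\lambda,\rho$, such that $\E\prod_{i\le k}w(X_i)<\infty$ and $\|g_k\|_w\le C_\rho\rho^k$ for $1\le k\le\alpha_\rho m$.
\end{Condition}

\subsection{The generator on polynomials}

Equip $\V_i:=P_i\V$ with the norm $|v|_i:=\sup_{t\ge0}e^{c\gamma_it}\|e^{tA}v\|$, with $c$ as in Condition \ref{con}(a). Then $|v|_i\asymp\|v\|$ and $|e^{tA}v|_i\le e^{-c\gamma_it}|v|_i$ on $\V_i$. Let $T$ be a bounded $k$-linear form on $\V$. For $\iota\in\{1,2\}^k$, let $|T|_\iota$ be the norm of its restriction to $\V_{\iota_1}\times\dots\times\V_{\iota_k}$. Set
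\[
|T|:=\sum_\iota|T|_\iota,\qquad[T]:=\sum_\iota(\gamma_{\iota_1}+\dots+\gamma_{\iota_k})\,|T|_\iota\ \ge\ \eps k|T| .
\]
Symmetrization increases neither quantity. Moreover, $|T\otimes T'|=|T||T'|$ and $[T\otimes T']=[T]|T'|+|T|[T']$.

We write a power series on $\V$ as $S(v)=\sum_{k\ge0}S_k(v,\dots,v)$, with symmetric bounded forms $S_k$. Let $\Pi_N$ be the truncation to degrees at most $N$, and put
\[
\|S\|_r:=\sum_k|S_k|r^k,\qquad[S]_r:=\sum_k[S_k]r^k .
\]
Primes on these two quantities denote derivatives in $r$. The product rules show that $\|\cdot\|_r$ is submultiplicative and that
\begin{equation}\label{eq:exp}
[e^S]_r\le e^{\|S\|_r}[S]_r .
\end{equation}
The polynomial $DS_k(v)[B_j(v,\dots,v)]=k\sum_iS_k(P_iB_j(v,\dots,v),v,\dots,v)$ is homogeneous of degree $k+j-1$. By Condition \ref{con}(a) and the symmetry of $S_k$,
\begin{equation}\label{eq:B}
\big|DS_k[B_j]\big|\le Ck\sum_\iota\gamma_{\iota_1}|S_k|_\iota=C[S_k].
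\end{equation}
For a measure $\tau$ on $\N^k$, define $T[\tau]:=\sum_x\tau(x)\,T(\delta_{x_1}-\mu^*,\dots,\delta_{x_k}-\mu^*)$. This equals $T(u_1,\dots,u_k)$ when $\tau=u_1\otimes\dots\otimes u_k$ with $u_i\in\V$. There is a constant $C_0$ with $|P_i(\delta_x-\mu^*)|_i\le C_0w(x)$, and so
\begin{equation}\label{eq:pair}
|T[\tau]|\le C_0^k\,|T|\,\|\tau\|_w .
\end{equation}

Let $F$ be a symmetric function on $\N^n$, bounded by a multiple of $\prod_iw(x_i)$. Define
\[
\hat F(v):=\int F\,d\nu^{\otimes n},\qquad\nu:=\mu^*+v .
\]
By polarization, $\hat F$ determines $F$. Let $J$ be the generator on $\N^d$ under which a shortest queue, chosen uniformly, gains a task at rate $\lambda$, and each nonempty queue loses a task at rate $1/d$. Then $\Lc$ is $n$ times the average of $J$ over the $d$-element sets of coordinates. Therefore
\[
\widehat{\Lc F}(v)=n\int F\,d\big((J^*\nu^{\otimes d})\otimes\nu^{\otimes(n-d)}\big).
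\]
The measure $J^*\nu^{\otimes d}$ is symmetric and has mass zero. Write $\delta_{x_i}=\nu+(\delta_{x_i}-\nu)$ in each of its coordinates, and use
\[
D^j\hat F(v)[u_1,\dots,u_j]=(n)_j\int F\,d\big(u_1\otimes\dots\otimes u_j\otimes\nu^{\otimes(n-j)}\big).
\]
We obtain $\widehat{\Lc F}=\Ac\hat F$, where
\begin{equation}\label{eq:A}
\Ac U(v):=\sum_{j=1}^d\frac n{(n)_j}D^jU(v)[\tau_j(v)],\qquad\tau_j(v):=\binom dj\sum_{x\in\N^d}(J^*\nu^{\otimes d})(x)\bigotimes_{i=1}^j(\delta_{x_i}-\nu).
\end{equation}
Here $\tau_1(v)$ is the drift \eqref{eq:drift}. Each $\tau_j$ is a polynomial in $v$ of degree at most $d+j$, independent of $n$, whose coefficients have $\|\cdot\|_w$-operator norms at most $C$. Hence $\Ac$ changes degrees by at most $d$.

We have $D^iS_k(v)[u_1,\dots,u_i]=(k)_iS_k(u_1,\dots,u_i,v,\dots,v)$. As in \eqref{eq:pair}, inserting a homogeneous part of $\tau_j$ into $j\le d$ slots of a form multiplies its norm $|\cdot|$ by at most $C$. Thus, for polynomials $S^1,\dots,S^l$ and $i_1+\dots+i_l=j$,
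\begin{equation}\label{eq:major}
\big\|(D^{i_1}S^1\otimes\dots\otimes D^{i_l}S^l)[\tau_j]\big\|_r\preceq C(1+r)^{2d}\prod_{a=1}^l\partial_r^{i_a}\|S^a\|_r ,
\end{equation}
where $\preceq$ means that the inequality holds for the coefficient of each power of $r$.

Given a polynomial $U$ of degree at most $n$, let $F_U$ be the symmetrization of $x\mapsto\sum_kU_k(\delta_{x_1}-\mu^*,\dots,\delta_{x_k}-\mu^*)$. Then $\hat F_U=U$. For $\deg U\le\alpha_\rho m$, Condition \ref{con}(b) allows us to define
\[
\Ec(U):=\E F_U(X)=U_0+\sum_{k\ge1}U_k[g_k].
\]
If $\deg U+d\le\alpha_\rho m$, then $\Lc F_U=F_{\Ac U}$, since both functions have the same transform. By \eqref{eq:stat},
\begin{equation}\label{eq:EA}
\Ec(\Ac U)=0 .
\end{equation}

\subsection{A truncated Hamilton--Jacobi equation}

By Fa\`a di Bruno's formula,
\begin{equation}\label{eq:faa}
\Ac e^{mS}=me^{mS}\big(DS[\tau_1]+\eps\Nc_{1/m}(S)\big),
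\end{equation}
where, with $\Pc$ running over the partitions of $\{1,\dots,j\}$,
\[
\Nc_z(S):=\sum_{j=2}^d\frac{\eps^{j-2}}{\prod_{i=0}^{j-1}(1-i\eps z)}\sum_{\Pc}\Big(\bigotimes_{I\in\Pc}z^{|I|-1}D^{|I|}S\Big)[\tau_j].
\]
We now treat $z$ as a complex parameter. For $\psi:\N\to\C$, put $\|\psi\|_*:=\sup_x|\psi(x)|/w(x)$. Consider the following ordinary differential equation in the Banach space of polynomials of degree at most $N$:
\begin{equation}\label{eq:HJ}
\partial_tS=\Pi_N\big(DS[\tau_1]+\eps\Nc_z(S)\big),\qquad S|_{t=0}=\Pi_N\Big(\frac1\eps\log\Big(1+\eps\int\psi\,d(\mu^*+v)\Big)\Big).
\end{equation}
This equation does not involve $n$.

\begin{Lemma}\label{lm:HJ}
There are $R,\alpha_0,\eta\in(0,1)$, depending only on $d$ and $\underline\lambda$, such that the following holds for $N\ge1$, $|z|<\alpha_0/N$ and $\|\psi\|_*<\eta$. The solution of \eqref{eq:HJ} exists for all $t\ge0$, and
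\begin{equation}\label{eq:HJ1}
\sup_{t\ge0}\|S(t)\|_R+\int_0^\infty[S(t)]_R\,dt\le C\|\psi\|_* .
\end{equation}
As $t\to\infty$, $S(t)$ converges to a constant $\Theta_N(z,\psi)$, which is holomorphic in $(z,\psi)$. With $\Theta_0:=0$,
\begin{equation}\label{eq:HJ2}
|\Theta_N(z,\psi)-\Theta_{N-1}(z,\psi)|\le C2^{-N}.
\end{equation}
\end{Lemma}

\begin{proof}
The linear term $DS_k[Av]$ generates the flow $S_k\mapsto S_k\circ e^{tA}$. This flow multiplies $|S_k|_\iota$ by at most $\exp(-ct\sum_i\gamma_{\iota_i})$. Together with \eqref{eq:B}, this gives, for the upper right derivative and $0\le k\le N$,
\begin{equation}\label{eq:dini}
\frac{d^+}{dt}|S_k|\le-c_1[S_k]+C_1\sum_{j=2}^d[S_{k-j+1}]+\eps|\Nc_z(S)_k| ,
\end{equation}
where $[S_l]=0$ for $l\le0$. Fix $R\in(0,1)$ with $C_1d^2R\le c_1/2$. From now on $R$ is a constant. Let $H(t):=\|S(t)\|_R'$. Multiplying \eqref{eq:dini} by $kR^{k-1}$ and summing, we get
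\begin{equation}\label{eq:H}
\frac{d^+}{dt}H\le-\frac{c_1}2[S]_R'+\eps\|\Nc_z(S)\|_R',\qquad\text{while}\qquad[S]_R'\ge\eps\big(H+R\|S\|_R''\big).
\end{equation}

Take $\alpha_0\le R/(2d)$. Since $S$ has degree at most $N$, at $r=R$ we have
\[
|z|^{i-1}\partial_r^i\|S\|_r\le(\alpha_0/R)^{i-1}H,\qquad|z|^{i-1}\partial_r^{i+1}\|S\|_r\le(\alpha_0/R)^{i-1}\|S\|_R'' .
\]
Every term of $\Nc_z(S)$ has either at least two factors or a single factor with $|I|\ge2$. So, as long as $H\le1$, \eqref{eq:major} gives
\begin{equation}\label{eq:N}
\|\Nc_z(S)\|_R\le C(\alpha_0+H)H,\qquad\|\Nc_z(S)\|_R'\le C(\alpha_0+H)\big(H+\|S\|_R''\big).
\end{equation}
The last term in the first inequality of \eqref{eq:H} is therefore at most $C(\alpha_0+H)[S]_R'$.

Expanding the logarithm in \eqref{eq:HJ} gives $\|S(0)\|_{2R}\le C\|\psi\|_*$, so $H(0)\le C\|\psi\|_*$. If $\alpha_0$ and $\eta$ are small, a continuity argument shows that $H$ is nonincreasing and that
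\[
\frac{d^+}{dt}H\le-\frac{c_1}4[S]_R'\le-\frac{c_1}4\eps H .
\]
Hence $\int_0^\infty[S]_R'\,dt\le C\|\psi\|_*$ and $H(t)\le C\|\psi\|_*e^{-c_1\eps t/4}$. Since $\tau_1(0)=0$, \eqref{eq:N} shows that the constant term satisfies $|\partial_tS_0|\le C\eps H$. These bounds give global existence, \eqref{eq:HJ1}, and convergence to a constant, uniformly in $(z,\psi)$. At each finite time the solution is holomorphic in $(z,\psi)$, so the limit is holomorphic too.

For $N=1$, \eqref{eq:HJ2} follows from \eqref{eq:HJ1}. For $N\ge2$, let $\tilde S$ solve \eqref{eq:HJ} with $N-1$ in place of $N$, and put $T=\Pi_{N-1}S-\tilde S$. The operator $S\mapsto DS[\tau_1]$ does not lower degrees. Hence $T(0)=0$ and
\[
\partial_tT=\Pi_{N-1}\big(DT[\tau_1]+\eps\Nc_z(S)-\eps\Nc_z(\tilde S)\big).
\]
Let $r=R/2$. Replacing one factor at a time and using \eqref{eq:major} as before,
\[
\|\Nc_z(S)-\Nc_z(\tilde S)\|_r\le C(\alpha_0+\eta)\|S-\tilde S\|_r'\le C(\alpha_0+\eta)\big(\|T\|_r'+2^{1-N}H\big).
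\]
Multiply the analogue of \eqref{eq:dini} for $T$ by $r^k$ and sum over $k\ge0$. Since $\eps\|T\|_r'\le[T]_r/r$, we get
\[
\frac{d^+}{dt}\|T\|_r\le-\Big(\frac{c_1}2-C(\alpha_0+\eta)\Big)[T]_r+C2^{-N}\eps H\le C2^{-N}\eps H
\]
for small $\alpha_0$ and $\eta$. Integrating over $[0,\infty)$ proves \eqref{eq:HJ2}.
\end{proof}

\subsection{Comparison with the stationary law}

For $h\in l^\infty$, define $f_h:\N\to\C$ by $f_h(k)-f_h(k-1)=h_k$ and $\int f_h\,d\mu^*=0$. Then
\[
m\langle h,Q^n-Q^*\rangle=\eps\sum_{i=1}^nf_h(X_i),\qquad|f_h(x)|\le\|h\|_\infty\big(|x-k_*|+C\big).
\]
By Proposition \ref{prop:LLN}(b), the Laplace transform in Theorem \ref{thm:main} is holomorphic on $\|h\|_\infty<1/8$. Put $\psi_h:=(e^{\eps f_h}-1)/\eps$. On $\|h\|_\infty<\frac1{12}\log d$, the map $h\mapsto\psi_h$ is holomorphic for the norm $\|\cdot\|_*$, and $\|\psi_h\|_*\le C\|h\|_\infty$. We take $\delta\le\min(\frac18,\frac1{12}\log d)$ so small that $\|\psi_h\|_*\le\eta/2$ for $\|h\|_\infty<\delta$. Finally, set
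\[
\rho:=R/(2C_0),\qquad\alpha:=\min(\alpha_0,\alpha_\rho),\qquad N:=\lfloor\alpha m/2\rfloor .
\]
Since $m$ is large, $N+d\le\alpha m$.

\begin{Lemma}\label{lm:compare}
If $\delta$ is a sufficiently small constant, then for $\|h\|_\infty<\delta$,
\[
\big|e^{-m\Theta_N(1/m,\psi_h)}\,\E e^{m\langle h,Q^n-Q^*\rangle}-1\big|\le Ce^{-cm}.
\]
\end{Lemma}

\begin{proof}
Let $S$ solve \eqref{eq:HJ} with $z=1/m$ and $\psi=\psi_h$, and put $U=e^{mS}$. By \eqref{eq:faa} and \eqref{eq:HJ}, $\Pi_N\partial_tU=\Pi_N\Ac U$. By \eqref{eq:EA},
\[
\frac d{dt}\Ec(\Pi_NU)=\Ec(K),\qquad K:=\Pi_N\Ac U-\Ac\Pi_NU .
\]
The term $DU[Av]$ preserves degrees and cancels in $K$. Let $\Ac'$ be the remaining part of $\Ac$. Then
\[
K=\sum_{N<k\le N+d}\Pi_N\Ac'U_k-\sum_{N-d<k\le N}(1-\Pi_N)\Ac'U_k ,
\]
so $K$ contains only degrees between $N-d$ and $N+d$.

For $k\le m$ and $2\le j\le d$ we have $\frac n{(n)_j}k^j|U_k|\le C\eps k|U_k|\le C[U_k]$. Together with \eqref{eq:B} and \eqref{eq:major}, this gives $\|\Ac'U_k\|_R\le C[U_k]R^k$. By \eqref{eq:exp} and \eqref{eq:HJ1},
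\[
\|K\|_R\le C[U]_R\le Cme^{C\delta m}[S]_R .
\]
By \eqref{eq:pair}, Condition \ref{con}(b) and the choice of $\rho$,
\[
|\Ec(K)|\le C\sum_{|k-N|\le d}|K_k|(R/2)^k\le C2^{-N}\|K\|_R .
\]
Integrating over $t\in[0,\infty)$ and using Lemma \ref{lm:HJ}, we obtain
\begin{equation}\label{eq:cmp1}
\big|\Ec(\Pi_NU(0))-e^{m\Theta_N(1/m,\psi_h)}\big|\le Cm2^{-N}e^{C\delta m}.
\end{equation}

Let $u=\int e^{\eps f_h}d\mu^*=1+O(\eps\delta)$. Then $\Pi_NU(0)=\Pi_N(u+\int e^{\eps f_h}dv)^n$. Hence $F_{\Pi_NU(0)}(X)$ is the value at $\zeta=1$ of the degree $N$ Taylor polynomial at $0$ of
\[
\zeta\mapsto\prod_{i=1}^n\big(u+\zeta(e^{\eps f_h(X_i)}-u)\big).
\]
At $\zeta=1$ the product equals $e^{m\langle h,Q^n-Q^*\rangle}$. On $|\zeta|=2$, its $i$-th factor has modulus at most
\[
1+3|u-1|+2|e^{\eps f_h(X_i)}-1|\le e^{C\eps\delta+2\eps|f_h(X_i)|}.
\]
Cauchy's estimates and Proposition \ref{prop:LLN}(b) now give
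\begin{equation}\label{eq:cmp2}
\big|\E e^{m\langle h,Q^n-Q^*\rangle}-\Ec(\Pi_NU(0))\big|\le2^{-N}\,\E e^{C\delta m(1+\Delta^n)}\le C2^{-N}e^{C\delta m}.
\end{equation}
By \eqref{eq:HJ1}, $|\Theta_N(1/m,\psi_h)|\le C\delta$. None of these constants depends on $\delta$. Adding \eqref{eq:cmp1} and \eqref{eq:cmp2}, and taking $\delta$ small compared with $\alpha$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} under Condition \ref{con}]
By Lemma \ref{lm:compare} the transform has no zeros. Since $\Theta_N(z,0)=0$, the lemma also gives
\begin{equation}\label{eq:log}
\frac1m\log\E e^{m\langle h,Q^n-Q^*\rangle}=\Theta_N(1/m,\psi_h)+O(e^{-cm}).
\end{equation}
For $l\ge1$ write $\Theta_l-\Theta_{l-1}=\sum_{j\ge0}E_{l,j}(\psi)z^j$. By \eqref{eq:HJ2}, $|E_{l,j}|\le C2^{-l}(l/\alpha)^j$. Define
\begin{equation}\label{eq:Lambda}
\tilde\Lambda_j(\psi):=\sum_{l\ge1}E_{l,j}(\psi),\qquad\Lambda_j(h):=\tilde\Lambda_j(\psi_h).
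\end{equation}
Since $\sum_l2^{-l}l^j\le C^{j+1}j!$, the function $\tilde\Lambda_j$ is holomorphic and bounded by $C^{j+1}j!$ on $\|\psi\|_*<\eta$.

Let $z=1/m$. If $l\le N$, then $lz/\alpha\le1/2$, so $|\sum_{j\ge p}E_{l,j}z^j|\le C2^{-l}(lz/\alpha)^p$. If $l>N$, then $2lz/\alpha>1$, so $|\sum_{j<p}E_{l,j}z^j|\le C2^{-l}(2lz/\alpha)^p$. Summing over $l$,
\[
\Big|\Theta_N(z,\psi_h)-\sum_{j<p}\Lambda_j(h)z^j\Big|\le C^{p+1}p!\,z^p .
\]
Together with \eqref{eq:log} and $e^{-cm}\le p!\,(cm)^{-p}$, this is \eqref{eq:main}.
\end{proof}

\subsection{Verification of Condition \ref{con} (a)}\label{sec:a}

For $k<k_*$ we have $(Gw)_k\le(\beta-1)(1-a_k/\beta)w(k)$. For $k>k_*$ we have $(Gw)_k=(\beta-1)(a_k-1/\beta)w(k)$. Since $1<\beta<d$, \eqref{eq:basic} gives a constant integer $L_0$ such that
\begin{equation}\label{eq:lyap}
(Gw)_k\le-cw(k)+C\one_{\{|k-k_*|\le L_0\}} .
\end{equation}

We first construct an almost conserved linear functional. Define $\phi$ by $\phi_0=0$, $\phi_k=1$ for $k\ge k_*$, and $(G\phi)_k=0$ for $1\le k<k_*$. For $1\le k\le k_*$, \eqref{eq:basic} gives $\phi_k-\phi_{k-1}=\phi_1/(a_1\cdots a_{k-1})\asymp\phi_1d^{-k}$. These increments sum to one. Hence
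\begin{equation}\label{eq:phi}
c\le\phi_k\le1\quad(k\ge1),\qquad\phi_k-\phi_{k-1}\asymp d^{-k}\quad(1\le k\le k_*),\qquad G\phi=-\kappa\ebd_{k_*},
\end{equation}
where $\kappa:=1-\phi_{k_*-1}\asymp\eps$.

Let $\tilde A$ be obtained from $A$ by adding $\kappa$ to the diagonal entry at $k_*$, and let $\tilde G$ be its transpose. Then $\tilde G\phi=0$. So $h\mapsto\phi^{-1}\tilde G(\phi h)$ generates a conservative birth and death chain on $\{1,2,\dots\}$, with birth rates $a_k\phi_{k+1}/\phi_k$ and death rates $\phi_{k-1}/\phi_k$. By \eqref{eq:lyap}, the function $V=w/\phi\asymp w$ has drift at most $-cV+C$ under this chain. By \eqref{eq:basic} and \eqref{eq:phi}, the time-one transition probability between any two states within distance $L$ of $k_*$ is at least $c_L$.

Harris' theorem \cite{HM} states that such a drift bound, together with a minorization on a sufficiently large sublevel set of $V$, implies geometric convergence in the $V$-weighted total variation norm. Its constants depend only on those in the two hypotheses. Transforming back by $\phi$, we obtain $\pi\in\V$ with $\langle\phi,\pi\rangle=1$ such that, for $\tilde Pv:=\langle\phi,v\rangle\pi$,
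\begin{equation}\label{eq:harris}
\|e^{t\tilde A}-\tilde P\|\le Ce^{-4c_2t},\qquad\|\pi\|\le C,\qquad\pi_k\ge c_L\ \text{ for }k\ge1,\ |k-k_*|\le L .
\end{equation}
These bounds hold for all $\lambda\in[\underline\lambda,1)$. Let $\eps_0$ be a small constant.

\emph{The case $\eps\le\eps_0$.} By \eqref{eq:harris}, the resolvent of $\tilde A$ has norm at most $C$ on $\{\operatorname{Re}\zeta\ge-2c_2,\ |\zeta|\ge c_2\}$. Since $\|A-\tilde A\|=\kappa$, the resolvent of $A$ exists on this set and differs from that of $\tilde A$ by $O(\eps)$. Let $P_1$ be the Riesz projection of $A$ for the disc $|\zeta|<c_2$, and let $P_2=1-P_1$. Then $\|P_1-\tilde P\|\le C\eps$, so $P_1$ has rank one. Integrating $e^{t\zeta}(\zeta-A)^{-1}$ around the boundary of $\{\operatorname{Re}\zeta\le-2c_2,\ |\zeta|\le\|A\|+1\}$ gives $\|e^{tA}P_2\|\le Ce^{-2c_2t}$.

The vector $\pi'=P_1\pi=\pi+O(\eps)$ is an eigenvector of $A$. By \eqref{eq:phi}, its eigenvalue is
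\[
\frac{\langle G\phi,\pi'\rangle}{\langle\phi,\pi'\rangle}=-\kappa\big(\pi_{k_*}+O(\eps)\big).
\]
Hence $\|e^{tA}P_1\|\le Ce^{-c\eps t}$. Finally, $d^{-k}\le\eps d^{k_*-k}\le\eps w(k)^2$ for $k<k_*$. So for every $k\ge1$,
\[
\|P_1(\ebd_{k+1}-\ebd_k)\|\le C(\phi_{k+1}-\phi_k)+C\eps w(k)\le C\eps w(k)^2 .
\]
As $j\ge2$, the formula for $B_j$ gives $\|P_1B_j\|\le C\eps$. The bound $\|P_2B_j\|\le C$ is clear.

\emph{The case $\eps>\eps_0$.} Take $P_1=1$ and $P_2=0$. Only the decay of $e^{tA}$ needs proof. Define $u$ by $u_0=0$, $u_k=u_{k-1}$ for $k>k_*+L_0$, and $u_k-u_{k-1}=1+a_k(u_{k+1}-u_k)$ for $1\le k\le k_*+L_0$. Since $k_*\le C$, we have $0\le u\le C$. Also $(Gu)_k=-\one_{\{k\le k_*+L_0\}}$. By \eqref{eq:lyap}, a suitable $V=w+Cu\asymp w$ satisfies $GV\le-cV$. The entries of $e^{tA}$ are nonnegative, so $\|e^{tA}\|\le Ce^{-ct}$. \qed

\subsection{Verification of Condition \ref{con} (b)}

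We begin with a joint moment bound for a number of queues proportional to $m$.

\begin{Lemma}\label{lm:prod}
Let $\beta_1=d^{4/5}$. Then $\E\prod_{i\le k}\beta_1^{|X_i-k_*|}\le C^k$ for $1\le k\le cm$.
\end{Lemma}

\begin{proof}
Let $\lambda_i(x)\in[0,d]$ be the rate at which queue $i$ receives tasks in state $x$. We realize the stationary process $(X(t))_{t\in\R}$ with independent Poisson random measures $M_i$ on $[0,d]\times\R$ and $\bar M_i$ on $\R$, all with Lebesgue intensity. A point $(y,t)$ of $M_i$ adds a task to queue $i$ if $y\le\lambda_i(X(t-))$. A point of $\bar M_i$ removes a task from queue $i$ if there is one. Fix a small constant $\chi>0$ and put
\[
L_*:=1+\sup_{t\ge0}\big(\Delta^n(-t)/\chi-\chi t\big).
\]
On $[-j-1,-j]$ we have $\Delta^n(\cdot)\le\Delta^n(-j-1)+Z_j/n$, where $Z_j$ is Poisson with mean $(d+1)n$ and is independent of $\Delta^n(-j-1)$. By Proposition \ref{prop:LLN}(b), for $1\le u\le\chi m/8$,
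\begin{equation}\label{eq:Lstar}
\E e^{uL_*}\le e^u\sum_{j\ge0}e^{-u\chi j}\,\E e^{u\Delta^n/\chi}\,\E e^{uZ_j/(\chi n)}\le e^{Cu}.
\end{equation}

Call queue $i$ \emph{far} at time $-t$ if $|X_i(-t)-k_*|\ge L_*+\chi t$. By Markov's inequality, at most $\chi n$ queues are far at any time. A far queue above $k_*$ receives a task only if all the other sampled queues are far. Its arrival rate is thus at most $d\chi$. A far queue below $k_*$ receives the task whenever it is sampled and no other sampled queue is far. Its arrival rate is thus at least $d':=\lambda d(1-d\chi)$. Define
\begin{align*}
\xi_i^+&:=\sup_{t\ge0}\big\{\chi t+M_i([0,d\chi]\times(-t,0])-\bar M_i((-t,0])\big\},\\
\xi_i^-&:=\sup_{t\ge0}\big\{\chi t+\bar M_i((-t,0])-M_i([0,d']\times(-t,0])\big\}.
\end{align*}
Queue $i$ is empty at arbitrarily remote times, so the set of nonpositive times at which it is not far is nonempty. Let $-t$ be the supremum of this set. Then $|X_i(-t)-k_*|\le L_*+\chi t+1$. On $(-t,0]$ the queue is far and stays on one side of $k_*$. Consequently
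\[
|X_i(0)-k_*|\le L_*+1+\xi_i,\qquad\xi_i:=\max\{\xi_i^+,\min(\xi_i^-,k_*)\}.
\]
The variables $\xi_i$ are independent and identically distributed.

Let $\beta_2=d^{9/10}$. For small $\chi$,
\[
\chi\log\beta_2+d\chi(\beta_2-1)+(\beta_2^{-1}-1)\le0 .
\]
So $\beta_2$ raised to the process defining $\xi^+_i$ is a supermartingale, and $\P(\xi_i^+\ge u)\le\beta_2^{-u}$. If $\lambda\ge d^{-1/20}$, then for small $\chi$ we also have $\chi\log\beta_2+(\beta_2-1)(1-d'/\beta_2)\le0$, and the same bound holds for $\xi_i^-$. If $\lambda<d^{-1/20}$, then $k_*\le C$. Since $\beta_1^{10/9}<\beta_2$, in both cases $\E\beta_1^{10\xi_i/9}\le C$. By H\"older's inequality and \eqref{eq:Lstar},
\[
\E\prod_{i\le k}\beta_1^{|X_i-k_*|}\le\big(\E\beta_1^{10k(L_*+1)}\big)^{1/10}\big(\E\beta_1^{10\xi_1/9}\big)^{9k/10}\le C^k .\qedhere
\]
\end{proof}

Lemma \ref{lm:prod} gives the integrability required in Condition \ref{con}(b). With \eqref{eq:basic}, it also shows that $g_k$ has norm at most $C^k$ for the weight $\beta_1^{|x-k_*|}$. Since $\beta=\beta_1^{15/16}$, H\"older's inequality gives
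\begin{equation}\label{eq:interp}
\|g_k\|_w\le C^k\|g_k\|_{l^1}^{1/16},\qquad1\le k\le cm .
\end{equation}

By exchangeability, in the definition of $g_k$ we may replace $X_1,\dots,X_k$ by $X_{I_1},\dots,X_{I_k}$. Here the indices $I_i$ are sampled without replacement, independently of $X$. Write $\delta_{X_{I_i}}-\mu^*=(\delta_{X_{I_i}}-\mu^n)+(\mu^n-\mu^*)$, expand the tensor product, and condition on $X$. Taking an image measure does not increase the $l^1$ norm, so Lemma \ref{lm:sample} yields
\[
\|g_k\|_{l^1}\le\E\big(\|\mu^n-\mu^*\|_{l^1}+C\sqrt{k/n}\big)^k .
\]
Let $\rho'\in(0,1)$ and $k\le\alpha'm$, where $\alpha'$ is small in terms of $\rho'$. By Proposition \ref{prop:LLN}(c),
\[
\|g_k\|_{l^1}\le(2\rho')^k+3^kC_{\rho'}e^{-c_{\rho'}k/\alpha'}\le C_{\rho'}(2\rho')^k .
\]
Choose $\rho'$ small in terms of $\rho$ and apply \eqref{eq:interp}. This proves Condition \ref{con}(b), and completes the proof of Theorem \ref{thm:main}. \qed

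\section{Rate functions in heavy traffic: a case study}\label{sec:case}

In this section we identify the quadratic part of $\Lambda_0$, and then study the rate function of the mean queue length as $\lambda\to1$. Both arguments use the fact that $\Lambda_0$ depends only weakly on levels far from $k_*$. Put $\varpi_k=d^{2(k_*-k)/3}$ for $k\le k_*$ and $\varpi_k=d^{(k-k_*)/3}$ for $k\ge k_*$. Let $\|g\|_\#:=\sup_{k\ge1}|g_k|/\varpi_k$.

\begin{Lemma}\label{lm:weighted}
For $\|h\|_\infty<\delta$ and $g,g'\in l^\infty$,
\[
|D\Lambda_0(h)[g]|\le C\|g\|_\#,\qquad|D^2\Lambda_0(h)[g,g']|\le C\|g\|_\#\|g'\|_\# .
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:Lambda}, $\Lambda_0(h)=\tilde\Lambda_0(\psi_h)$. By Cauchy's estimates, the first two derivatives of $\tilde\Lambda_0$ are bounded by $C$ on $\|\psi\|_*\le\eta/2$. The first two derivatives of $h\mapsto\psi_h$ are $f_ge^{\eps f_h}$ and $\eps f_gf_{g'}e^{\eps f_h}$. We have $|f_g(x)|\le C\|g\|_\#\varpi_x$ and $|e^{\eps f_h(x)}|\le Cd^{|x-k_*|/12}$. Also $\varpi_x+\eps\varpi_x^2\le Cd^{2|x-k_*|/3}$ for $x\in\N$. So these derivatives have $\|\cdot\|_*$-norms at most $C\|g\|_\#$ and $C\|g\|_\#\|g'\|_\#$. The chain rule finishes the proof.
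\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Fix $\lambda$, let $n\to\infty$, and put $\Sigma=D^2\Lambda_0(0)$ and $v=Q^n-Q^*$. By Theorem \ref{thm:main}, $\E\langle h,v\rangle=O(1/m)$ and $m\E[\langle h,v\rangle\langle g,v\rangle]\to\Sigma[h,g]$. Let $h$ be real and finitely supported. By Proposition \ref{prop:LLN}(a), $\E|v_k|^3=O(n^{-3/2})$. Applying \eqref{eq:stat} to $\langle h,v\rangle^2$ and linearizing the drift, we get
\[
0=2\E\big[\langle h,v\rangle\langle Gh,v\rangle\big]+\frac1n\sum_{k\ge1}h_k^2\big(\lambda(Q^*_{k-1})^d-\lambda(Q^*_k)^d+\mu^*(k)\big)+O(n^{-3/2}).
\]
The last bracket equals $2\mu^*(k)$, so $\Sigma[h,Gh]=-\eps\sum_k\mu^*(k)h_k^2$. Truncations of a bounded sequence converge to it in $\|\cdot\|_\#$, and $G$ is bounded for this norm. By Lemma \ref{lm:weighted} the identity extends to all bounded real $h$. Hence
\[
\frac d{dt}\Sigma[e^{tG}h,e^{tG}h]=-2\eps\sum_{k\ge1}\mu^*(k)(e^{tG}h)_k^2 .
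\]
The sequence $e^{tG}h$ is bounded by $\|h\|_\infty$, and it tends to zero coordinatewise by Condition \ref{con}(a). It therefore tends to zero in $\|\cdot\|_\#$, and \eqref{eq:var} follows.

For the lower bound we use the notation of Section \ref{sec:a}. Entrywise, $e^{tA}\ge e^{-\kappa t}e^{t\tilde A}\ge0$. If $h\ge\ebd_k$, then \eqref{eq:harris} gives
\[
(e^{tG}h)_{k_*}=\langle h,e^{tA}\ebd_{k_*}\rangle\ge e^{-\kappa t}(\pi_k-Ce^{-ct}).
\]
Now keep only the term of index $k_*$ in \eqref{eq:var}, and use $\pi_k\ge c_L$, $\mu^*(k_*)\ge c$ and $\kappa\le C\eps$.
\end{proof}

For $\omega>0$ and $\theta<1$, define
\[
\Psi_\omega(\theta):=\int_0^\theta\sum_{k\in\Z}\big(e^{-(1-u)\omega d^k}-e^{-\omega d^k}\big)\,du,\qquad\Psi^*_\omega(y):=\sup_{\theta<1}\{\theta y-\Psi_\omega(\theta)\}.
\]
These functions do not change when $\omega$ is multiplied by $d$.

\begin{Theorem}\label{thm:case}
There is $y_1=y_1(d,\underline\lambda)>0$ such that, for all $\lambda\in[\underline\lambda,1)$ and $\omega=(1-\lambda)/(d-1)$,
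\[
\sup_{|y|\le y_1}|I_{\one}(y)-\Psi^*_\omega(y)|\le C(1-\lambda)^{1/3}.
\]
Hence $I_{\one}$ converges uniformly on $[-y_1,y_1]$ along any sequence $\lambda\to1$ for which $\log_d(1-\lambda)$ converges modulo one. It does not converge on this interval as $\lambda\to1$ without such a restriction.
\end{Theorem}

\begin{proof}
Fix $\lambda$ and a real $\theta$ with $0<|\theta|\le\delta/2$. Put $s=\eps\theta$ and $\lambda'=\lambda e^s$. Let $\E_\theta$ denote expectation under the density proportional to $e^{snY^n_1}=e^{m\theta\langle\one,Q^n\rangle}$. Differentiating \eqref{eq:main} at $\theta\one$ shows that, as $n\to\infty$,
\[
\E_\theta Q^n_k\to q_k:=Q^*_k+D\Lambda_0(\theta\one)[\ebd_k],\qquad n\operatorname{Cov}_\theta(Y^n_k,Q^n_1)\to\zeta_k:=\frac1\eps D^2\Lambda_0(\theta\one)[\one_{[k,\infty)},\ebd_1],
\]
and $\operatorname{Var}_\theta Q^n_k\to0$. By Lemma \ref{lm:weighted}, $\frac d{d\theta}\Lambda_0(\theta\one)=\sum_{k\ge1}(q_k-Q^*_k)$.

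By \eqref{eq:tilt} with $k=1$, we have $\E_\theta Q^n_1=\lambda'$. Applying \eqref{eq:stat} to $Y^n_ke^{snY^n_1}$ gives
\[
\E_\theta\big[n(1-e^{-s})Y^n_k(\lambda'-Q^n_1)+\lambda'r_n(Q^n_{k-1})-e^{-s}Q^n_k\big]=0 .
\]
In the limit, with $q_0=1$, this becomes
\[
q_k-\lambda'q_{k-1}^d=(1-e^{-s})(q_k-\zeta_k).
\]
Since $q_1=\lambda'$, the case $k=1$ gives $\zeta_1=q_1$.

Put $u_k=\min(1,\eps d^k)^{2/3}$. We have $\|\ebd_1\|_\#\le C\eps^{2/3}$ and $\|\one_{[1,k)}\|_\#+\|\ebd_k\|_\#\le Cu_k$. By Lemma \ref{lm:weighted},
\[
|\zeta_1-\zeta_k|\le C\eps^{-1/3}u_k,\qquad0\le q_1-q_k\le1-q_k\le Cu_k .
\]
Therefore $|q_k-\lambda'q_{k-1}^d|\le C\eps^{2/3}u_k$ for all $k\ge1$.

Let $e_k=|q_k-Q^*_k(\lambda')|$. The map $u\mapsto\lambda'u^d$ is $d$-Lipschitz on $[0,1]$, so
\[
e_k\le C\eps^{2/3}\sum_{j=1}^kd^{k-j}u_j\le C\eps^{4/3}d^k .
\]
For $k\ge k_*$, Lemma \ref{lm:weighted} and $\lambda'\le e^{-\eps/2}$ show that $q_k$ and $Q^*_k(\lambda')$ are both at most $Cd^{-(k-k_*)/3}$. The map is $\frac12$-Lipschitz on $[0,\frac1{2d}]$. Hence $e_k\le\frac12e_{k-1}+C\eps^{2/3}$ for $k\ge k_*+C$, and so
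\[
e_k\le C\min\big\{\eps^{1/3}2^{k_*-k}+\eps^{2/3},\ d^{-(k-k_*)/3}\big\},\qquad k\ge k_* .
\]
Summing separately over $k\le k_*$, $k_*<k\le2k_*$ and $k>2k_*$ gives $\sum_ke_k\le C\eps^{1/3}$. Thus
\[
\frac d{d\theta}\Lambda_0(\theta\one)=Y^*_1(\lambda e^{\eps\theta})-Y^*_1(\lambda)+O(\eps^{1/3}).
\]

For $|\theta|\le\delta/2$ and $k\ge1$,
\[
\big|Q^*_k(\lambda e^{\eps\theta})-e^{-(1-\theta)\omega d^k}\big|\le C(\eps+\eps^2d^k)e^{-c\eps d^k}.
\]
These errors sum to $O(\eps k_*)$, and the terms with $k\le0$ in $\Psi'_\omega(\theta)$ sum to $O(\eps)$. Integrating in $\theta$, we obtain
\[
|\Lambda_0(\theta\one)-\Psi_\omega(\theta)|\le C\eps^{1/3},\qquad|\theta|\le\delta/2 .
\]
The function $\Psi_\omega$ is convex, with $\Psi'_\omega(0)=0$ and $\Psi''_\omega\ge c$ on this interval. So for $|y|\le y_1$ the supremum defining $\Psi^*_\omega(y)$ is attained there, and the stated bound follows.

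Finally, consider $\Psi''_\omega(0)=\sum_{k\in\Z}\omega d^ke^{-\omega d^k}$ as a periodic function of $\log_d\omega$. Its Fourier coefficients are $\Gamma(1-2\pi ij/\log d)/\log d$ for $j\in\Z$, and none of them vanishes. So $(\Psi^*_\omega)''(0)=1/\Psi''_\omega(0)$ is not constant in $\omega$, and the subsequential limits are not all equal.
\end{proof}

\begin{Remark}
Up to a translation and an additive constant, $\Psi^*_\omega$ is the potential in the stationary density that Kalimulina \cite{Kal} obtained at $m=1$, with sampling with replacement. Theorems \ref{thm:tail} and \ref{thm:case} show that, near its minimum, the same function is the large deviation rate at speed $m$ when $\lambda\to1$ and $m\to\infty$.
\end{Remark}

\appendix
\section{A bound for sampling without replacement}\label{sec:app}

Estimates of the following kind appear in work on finite de Finetti representations, such as \cite{Bob}. We include a short proof.

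\begin{Lemma}\label{lm:sample}
Let $1\le j\le n/2$, let $I_1,\dots,I_j$ be sampled uniformly without replacement from $\{1,\dots,n\}$, and let $u$ be the uniform law on this set. Then
\[
\Big\|\E\bigotimes_{i=1}^j(\delta_{I_i}-u)\Big\|_{l^1}\le(8e)^j(2j/n)^{j/2}.
\]
\end{Lemma}

\begin{proof}
Let $I_i^0,I_i^1$, $1\le i\le j$, be independent with law $u$. The measure in question equals
\[
\frac{n^j}{(n)_j}\,\E\Big[\one_{\{I^0_1,\dots,I^0_j\text{ distinct}\}}\bigotimes_{i=1}^j(\delta_{I_i^0}-\delta_{I_i^1})\Big]
=\frac{n^j}{(n)_j}\,\E\Big[\delta_{(I^0_1,\dots,I^0_j)}\sum_{s\in\{0,1\}^j}(-1)^{|s|}\one_{\{I_1^{s_1},\dots,I_j^{s_j}\text{ distinct}\}}\Big].
\]
To see the equality, expand the product and exchange $I_i^0$ with $I_i^1$ wherever $s_i=1$. The inner sum vanishes if, for some $i$, neither $I_i^0$ nor $I_i^1$ equals a variable with a different subscript. Otherwise at least $j$ of the $2j$ variables share their value with another one, so at least $j/2$ of them repeat an earlier value. This has probability at most $4^j(2j/n)^{j/2}$. The inner sum has modulus at most $2^j$, and $n^j/(n)_j\le e^j$.
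\end{proof}

\end{document}
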